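# Learning rotations with little machinery

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the main theorem of Hazan, Kale and Warmuth: their Lazy Projection GD algorithm learns a rotation of $\mathbb R^n$ with expected regret at most $\sqrt{nT}$ over $T$ trials. The algorithm, learning rate and constant are unchanged. The proof consists of two one-line estimates in the style of the Perceptron convergence theorem, and uses no property of projections or convex sets. The same two estimates give regret at most $\sqrt{2nL}+2n$ when some rotation has loss at most $L$, which answers a question of those authors. We also give a short proof of a sharper form of their lower bound.

**Keywords** Rotations · Online learning · Regret bounds · Perceptron

## 1 Introduction

Recovering a rotation from its effect on sample directions is a basic task in navigation, robotics and vision. The batch version goes back to Wahba (1965). Smith and Warmuth (2008) asked for an online algorithm with small regret, and Arora (2009) proposed a deterministic update based on the matrix exponential.

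Hazan et al. (2016) showed that deterministic algorithms have linear regret in the worst case. They gave a randomized algorithm, Lazy Projection GD, that takes $O(n^2)$ time per trial. Their main theorem bounds its expected regret by $\sqrt{nT}$, which is optimal up to a constant factor. The purpose of this paper is to prove that theorem more simply.

### 1.1 Technical contributions

In each trial the algorithm first shortens its parameter matrix along the current instance and then takes a gradient step. The original analysis has three parts. A lemma, proved with Lagrange multipliers and the Sherman–Morrison–Woodbury formula, identifies the shortening as a projection onto a convex set of matrices. The generalized Pythagorean theorem for Bregman divergences is then invoked for this projection. Finally, a potential is telescoped.

We dispense with the first two parts. We record only the length $a_t$ that is cut off in trial $t$, and follow the norm of the parameter matrix separately from its inner product with the comparator. The cut lowers the squared norm by exactly $2a_t+a_t^2$, and the inner product by at most $a_t$. The linear terms cancel when the two estimates are combined at the end.

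Because the estimates are kept apart, we may also combine them after stretching the comparator $R$ to $(1+\eta)R$, where $\eta$ is the learning rate. This matrix lies outside all the sets onto which the algorithm projects, so the Pythagorean theorem does not apply to it. It yields the $O(\sqrt{nL}+n)$ bound for Lazy Projection GD that Hazan et al. (2016, Sects. 3.2 and 6) left open.

### 1.2 Outline of the paper

Section 2 states the problem. Section 3.1 recalls the algorithm, and Sect. 3.2 contains the whole proof of the main theorem. The lower bound in Sect. 3.3 and the small-loss bound in Sect. 4 are supplements. Section 5 closes with two questions.

### 1.3 Historical note

The closest earlier work is Hazan et al. (2016). The algorithm and Theorem 1 are theirs. Our last step uses the same squared Frobenius distance as their proof, which is the standard potential for gradient descent (Herbster and Warmuth 2001; Zinkevich 2003). Tracking a norm and an inner product is the method of Novikoff (1962). Rescaling the comparator is also familiar from Perceptron bounds (see Mohri and Rostamizadeh 2013). The adversary of Sect. 3.3 adapts the device of playing orthogonally to the running sum, used on the Euclidean ball by Abernethy et al. (2008).

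Related bounds are known for other algorithms. Hazan et al. (2010) obtained regret $O(\sqrt{nT})$ by projecting onto the convex hull of the orthogonal matrices, at the cost of a singular value decomposition per trial. Nie (2015) proved an $O(\sqrt{nL}+n)$ bound for that $O(n^3)$ algorithm. Jiang et al. (2026) treat general linear losses over the same convex hull by smoothing the nuclear norm. For rotations their bounds have larger constants than Theorem 1.

## 2 Preliminaries and the learning problem

### 2.1 Notation

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The set $\mathcal{SO}(n)$ of rotations consists of the orthogonal matrices with determinant one. For $n\times n$ matrices let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|_F^2=\langle A,A\rangle$. Then $\langle vx^\top,A\rangle=v^\top Ax$, and $\|A\|_F^2=\sum_i\|Ab_i\|^2$ for every orthonormal basis $b_1,\dots,b_n$. In particular, $\|R\|_F^2=n$ for every rotation $R$.

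### 2.2 The online rotation problem

Each trial $t=1,\dots,T$ has three steps:

1. A unit instance vector $x_t$ is revealed.
2. The learner outputs a unit vector $\hat y_t$, possibly at random.
3. A unit result vector $y_t$ is revealed, and the learner pays $\frac12\|y_t-\hat y_t\|^2=1-y_t^\top\hat y_t$.

The expected total loss of the learner and the total loss of a rotation $R$ are
$$
L_A=\sum_{t=1}^T\bigl(1-y_t^\top \mathrm E[\hat y_t]\bigr),
\qquad
L_R=\sum_{t=1}^T\bigl(1-y_t^\top Rx_t\bigr).
$$
The regret is $L_A-\min_{R\in\mathcal{SO}(n)}L_R$.

## 3 The algorithm and the main theorem

### 3.1 The algorithm

The following is Algorithm 1 of Hazan et al. (2016), with its cases $\|z_t\|\le1$ and $\|z_t\|>1$ written together by means of $c_t$.

> **Algorithm 1** Lazy Projection GD with learning rate $\eta>0$
>
> Start with $W_0=0$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$. Put $z_t=W_{t-1}x_t$, $\;c_t=\max\{1,\|z_t\|\}$ and $p_t=z_t/c_t$.
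> 2. Put $\tilde z_t=z_t/\|z_t\|$, or $\tilde z_t=e_1$ if $z_t=0$. Predict $\hat y_t=\pm\tilde z_t$ with probability $(1\pm\|p_t\|)/2$.
> 3. Receive $y_t$. Put $W_t=W_{t-1}\bigl(I-(1-1/c_t)\,x_tx_t^\top\bigr)+\eta\,y_tx_t^\top$.

Step 2 gives $\mathrm E[\hat y_t]=\|p_t\|\tilde z_t=p_t$. Multiplying out Step 3 gives
$$
W_t=W_{t-1}+(\eta y_t+p_t-z_t)\,x_t^\top, \tag{1}
$$
so a trial takes $O(n^2)$ time.

### 3.2 Analysis of the regret

**Theorem 1** (Hazan et al. 2016) *For every sequence of $T$ examples, Algorithm 1 with $\eta=\sqrt{n/T}$ satisfies*
$$
\sum_{t=1}^T\mathrm E\Bigl[\tfrac12\|y_t-\hat y_t\|^2\Bigr]-\min_{R\in\mathcal{SO}(n)}\sum_{t=1}^T\tfrac12\|y_t-Rx_t\|^2\;\le\;\sqrt{nT}.
$$

*Proof* Let $a_t=\|z_t-p_t\|$. Either $z_t=p_t$, or else $\|p_t\|=1$ and $\|z_t\|=1+a_t$. In both cases $\|z_t\|^2=\|p_t\|^2+2a_t+a_t^2$.

By (1), the update changes the image of $x_t$ from $z_t$ to $p_t+\eta y_t$ and leaves the image of every vector orthogonal to $x_t$ unchanged. Computing in an orthonormal basis that contains $x_t$, we get
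$$
\|W_t\|_F^2-\|W_{t-1}\|_F^2=\|p_t+\eta y_t\|^2-\|z_t\|^2=2\eta\,y_t^\top p_t+\eta^2-2a_t-a_t^2. \tag{2}
$$
For any rotation $R$ the vector $Rx_t$ has length one, so (1) and Cauchy–Schwarz give
$$
\langle W_t-W_{t-1},R\rangle=(\eta y_t+p_t-z_t)^\top Rx_t\;\ge\;\eta\,y_t^\top Rx_t-a_t. \tag{3}
$$
Subtract twice (3) from (2) and sum over $t$. The terms $2a_t$ cancel, and we discard $-a_t^2$. Since $W_0=0$,
$$
0\le\|W_T-R\|_F^2=n+\|W_T\|_F^2-2\langle W_T,R\rangle\le n+\eta^2T-2\eta\,(L_A-L_R).
$$
Hence $L_A-L_R\le(n+\eta^2T)/(2\eta)=\sqrt{nT}$. □

### 3.3 A lower bound on the regret

For $T\ge n$, Hazan et al. (2016, Theorem 2) derive the lower bound $\sqrt{(n-1)(T-1)/4}$ from Khintchine's inequality and the solution of Wahba's problem. A larger bound can be had without either.

**Theorem 2** *Let $T\ge n-1$ and let the instances cycle through $e_1,\dots,e_{n-1}$. For every randomized algorithm there is a sequence of result vectors on which its regret is at least*
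$$
\frac{T}{\sqrt{\lceil T/(n-1)\rceil}}\;\ge\;\sqrt{\frac{(n-1)T}{2}}.
$$
*The left side equals $\sqrt{(n-1)T}$ when $n-1$ divides $T$.*

*Proof* Let $S_t=\sum_{q\le t}y_qx_q^\top$. The last column of $S_{t-1}$ is zero, so we can choose a unit vector $y_t$ orthogonal to all its columns. Choose the sign so that $y_t^\top\mathrm E[\hat y_t]\le0$. This expectation is determined by $x_t$ and the earlier examples, so the whole sequence can be fixed in advance. By construction, $L_A\ge T$.

Each trial adds to one column a unit vector orthogonal to all columns. The first $n-1$ columns of $S_T$ are therefore orthogonal, and column $i$ has length $\sqrt{k_i}$, where $k_i\ge1$ counts the trials with instance $e_i$. Normalize these columns and append a unit vector orthogonal to them, with the sign that makes the result a rotation $R$. Then
$$
L_A-L_R\;\ge\;\langle S_T,R\rangle=\sum_{i=1}^{n-1}\sqrt{k_i}\;\ge\;\frac{\sum_i k_i}{\sqrt{\max_i k_i}}=\frac{T}{\sqrt{\lceil T/(n-1)\rceil}}.
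$$
The remaining inequality follows from $\lceil s\rceil\le2s$ for $s\ge1$. □

Thus no constant smaller than one can be placed in front of $\sqrt{nT}$ for all $n$ and $T$, whatever the algorithm. For $n=2$ the lower bound is $\sqrt T$, the minimax value found by Kotłowski and Warmuth (2011).

## 4 Learning when there is a rotation of small loss

If every example satisfies $y_t=Rx_t$, then $(1+\eta)R$ is a fixed point of the update (1). This suggests measuring the final distance to $(1+\eta)R$ instead of $R$. The term $-a_t^2$ discarded above then completes a square.

**Theorem 3** *For every $\eta>0$, every sequence of examples and every rotation $R$, Algorithm 1 satisfies*
$$
L_A\le(1+\eta)L_R+\frac{(1+\eta)^2n}{2\eta}. \tag{4}
$$
*If some rotation has loss at most $L$ and $\eta=\sqrt{n/(2L+n)}$, then the regret is at most*
$$
n+\sqrt{n(2L+n)}\;\le\;\sqrt{2nL}+2n.
$$

*Proof* The right side of (2) minus $2(1+\eta)$ times the right side of (3) equals
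$$
2\eta(1+\eta)(1-y_t^\top Rx_t)-2\eta\,(1-y_t^\top p_t)-(a_t-\eta)^2.
$$
Discarding the last term and summing over $t$ gives
$$
0\le\|W_T-(1+\eta)R\|_F^2\le(1+\eta)^2n+2\eta(1+\eta)L_R-2\eta L_A,
$$
which is (4). If $R$ is the best rotation, then $L_R\le L$, and so
$$
L_A-L_R\le n+\frac{\eta\,(2L+n)}2+\frac n{2\eta}.
$$
For the stated $\eta$, the right side is $n+\sqrt{n(2L+n)}$. □

This has the same order as the $\Omega(\sqrt{nL}+n)$ lower bound of Hazan et al. (2016, Corollary 1).

## 5 Conclusions

The $\sqrt{nT}$ regret bound for Lazy Projection GD follows from the identity (2), the inequality (3) and the nonnegativity of one square. A different square shows that the same $O(n^2)$ algorithm has regret $O(\sqrt{nL}+n)$ when its learning rate is tuned to a loss bound $L$.

We leave two questions. When $n-1$ divides $T$, the minimax regret lies between $\sqrt{(n-1)T}$ and $\sqrt{nT}$, and we do not know its exact value for $n\ge3$. It would also be useful to have an equally short analysis of a learning rate that adapts to an unknown $L$.
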